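# Exact Minimax Exponents for Empirical Bayes Prediction under Covariate Shift in Large Imbalanced Logistic Mixed Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate of empirical Bayes (EB) predictive density estimation in logistic mixed models with an unknown random-effects distribution. Most or all of the $n$ units supply a single binary response, and the future covariates may lie outside the support of the past ones. When $n^{\tau}$ units have replicates, the minimax Kullback–Leibler (KL) regret is $n^{-\rho+o(1)}$, where
$$\rho=\min\{\rho_{\rm pole},\ \rho_{\rm tail},\ \max(\rho_{\rm gap},\tau)\}.$$
The three design exponents are positive and are given by hitting probabilities of planar Brownian motion. The first two measure the cost of covariate shift, and the third measures the cost of having no replicates.

One estimator, the plug-in nonparametric maximum likelihood estimator, attains this rate for all future designs at once. It also estimates the fixed effects at rate $n^{-1/2+o(1)}$ without any replicates. For centered rectangular designs with no shift and no replicates, the regret is nearly parametric if and only if the covariate multiplying the random effect varies by a factor of at least three. The proofs recover the Cauchy transform of the random-effects distribution near each pole of the logistic link separately.

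## 1 Introduction

Mixed models with many units and few observations per unit are widely used to forecast what each unit will do next. Sarkar, Mukherjee and Yano (2026) single out two obstacles to doing this when the law of the random effects is unknown. Only a vanishing fraction of the units may have replicates, and the future covariates may differ in distribution from the past ones. For Gaussian linear mixed models they estimate the predictive KL risk by reusing the most informative units, and they use this estimate to tune a prior in a class of parametric complexity. Their error bound worsens as replicates become rare, needs the past covariates to cover the future ones, and has no matching lower bound. They propose generalized linear mixed models as a next step.

Two questions lie behind that work. How many replicates does prediction need, and what does a given covariate shift cost? We answer both for binary responses with the logit link. Here the heat-equation identity of George, Liang and Xu (2006) and Gaussian data fission are unavailable, and a unit without replicates contributes one bit. Nevertheless the minimax exponent can be found exactly, over nonparametric classes of priors and with unknown fixed effects.

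### 1.1 Predictive Set-up: Logistic Mixed Model with Covariate Shift

Let $\Lambda(w)=(1+e^{-w})^{-1}$. Unit $i=1,\dots,n$ has a random effect $\gamma_i$, past responses $Y_i=(Y_{ik})_{k\le K_i}$ and future responses $\tilde Y_i=(\tilde Y_{ik})_{k\le \tilde K_i}$. Given the covariates and random effects, the responses are independent and binary, with
$$\mathbb P(Y_{ik}=1)=\Lambda(\beta_0+x_{ik}^\top\beta_1+u_{ik}\gamma_i),\qquad \mathbb P(\tilde Y_{ik}=1)=\Lambda(\beta_0+\tilde x_{ik}^\top\beta_1+v_{ik}\gamma_i). \tag{1}$$
The $\gamma_i$ are i.i.d. from $g$. Both $g$ and $\beta=(\beta_0,\beta_1)$ are unknown. We write $\eta_n$ for the fraction of units with $K_i\ge2$.

### 1.2 Empirical Bayes Predictive Density Estimation

A predictive density estimator (prde) is a product $\hat p=\prod_i\hat p_i$. Each $\hat p_i$ is a distribution for $\tilde Y_i$ that may depend on all past responses and all covariates. The product form says that the forecast for one unit does not use the future responses of the others. Every Bayes prde with an estimated or risk-calibrated prior has this form.

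Average the predictive KL risk over the random effects and covariates. The best prde is then the Bayes rule $\prod_i p_{\beta,g}(\cdot\mid Y_i)$, and the excess risk of $\hat p$ over it is the regret
$$\mathrm{Reg}_n(\beta,g;\hat p)=\Big(\sum_i\tilde K_i\Big)^{-1}\sum_{i=1}^n\mathbb E\,\mathrm{KL}\big(p_{\beta,g}(\cdot\mid Y_i)\,\|\,\hat p_i\big).$$

### 1.3 Our Contributions

(a) We find the minimax exponent of the regret for every level of replication and for future designs with arbitrary bounded connected open support (Theorem 2). Nonparametric maximum likelihood in binary mixed models goes back at least to Follmann and Lambert (1989), and Butler and Louis (1997) studied its consistency. For the random coefficients logit model, Fox et al. (2012) proved identification, and Escanciano (2022) showed that the distribution function of the coefficients is irregularly identified. Gautier and Kitamura (2013) obtained rates for the coefficient density in binary choice under a large-support condition. Scheid et al. (2026) treat counterfactual choice probabilities that are only partially identified. We know of no earlier minimax rate for prediction in (1).

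(b) We show that the two obstacles separate. Replicates are never needed for a polynomial rate, and they do not improve the exponent until there are more than $n^{\rho_{\rm gap}}$ of them. They never reduce the cost of covariate shift.

(c) We show that $g$-modeling is rate optimal under covariate shift. Sarkar et al. (2026) tune the prior to the future design. In (1), one prior fitted without reference to that design attains the minimax exponent for all of them. The same fit estimates $\beta$, including its scale, at a nearly parametric rate (Theorem 1).

(d) Harmonic measure is the classical exponent of analytic continuation. Trefethen (2020) gives a modern account, and Brown and Grabovsky (2024) prove a sharp arcsine law for Laplace transforms, of the kind that appears in Corollary 1(c). Reducing a minimax problem to a modulus of continuity is due to Donoho and Liu (1991), and Polyanskiy and Wu (2019) evaluate such moduli by complex analysis. The new difficulty in (1) is that the function to be continued is never observed. The data give only a sum of infinitely many of its values at non-real points. We separate the terms of this sum and identify the ambiguity that remains, which produces $\rho_{\rm gap}$.

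### 1.4 Organization of the paper

Section 2 gives the assumptions and the estimator. Section 3 states the main theorem, Section 4 evaluates it on several designs, and Section 5 discusses its scope. The proofs are in the Appendix.

## 2 Proposed EB Predictive Density Estimator

**A1.** The pairs $(x_{ik},u_{ik})$ are i.i.d., with a density that is continuous and positive on a bounded connected open set $\mathcal X\subset\mathbb R^d\times(c,\infty)$, $c>0$, and zero elsewhere. The same holds for $(\tilde x_{ik},v_{ik})$, with another density and another set $\tilde{\mathcal X}$. The past covariates, future covariates and random effects are independent.

**A2.** The counts are deterministic, with $1\le K_i,\tilde K_i\le\bar K$ and $\limsup\eta_n<1$. For some $\tau\in[0,1]$, $1+n\eta_n=n^{\tau+o(1)}$.

**A3.** The vector $\beta$ lies in a compact set $\mathcal B$ on which $\beta_1\ne0$. The prior lies in $\mathcal G=\{g:\int W(|\gamma|)\,dg\le1\}$. Here $W$ is continuous and increasing, $W(0)=0$, $\liminf_{t\to\infty}W(t)/t>0$, and $t^{-1}\log W(t)\to\kappa\in[0,\infty]$.

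Assumption A1 imposes no relation between $\mathcal X$ and $\tilde{\mathcal X}$. Assumption A2 allows $\eta_n=0$. In A3, a fourth-moment bound corresponds to $\kappa=0$, an exponential moment to $0<\kappa<\infty$, and a sub-Gaussian bound to $\kappa=\infty$.

Given at most $2\bar K$ covariate vectors from $\mathcal X\cup\tilde{\mathcal X}$, let $p_{\beta,g}(y)$ be the probability that one unit produces the response pattern $y$. We call these the *cell probabilities*. Following Kiefer and Wolfowitz (1956), put
$$(\hat\beta,\hat g)\in\arg\max_{\mathcal B\times\mathcal G}\ \sum_{i=1}^n\log p_{\beta,g}(Y_i),\qquad \hat p^{\rm ML}=\prod_i p_{\hat\beta,\hat g}(\cdot\mid Y_i). \tag{2}$$
A maximizer exists because $\mathcal G$ is weakly compact. For fixed $\beta$ the objective is concave in $g$.

We use three distances between parameter values. Let $d_1$ be the $L^2$ distance, under the past covariate law, between the probabilities of one success. Let $d_2$ be the same distance for two successes in one unit. Let $d_\infty$ be the supremum distance between all cell probabilities, including those with future covariates.

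**Lemma 1.** *Under A1–A3 there is a constant $C$ such that, for every $(\beta,g)$ and with probability at least $1-1/n$, the distances between $(\hat\beta,\hat g)$ and $(\beta,g)$ satisfy*
$$n\,d_1^2+(1+n\eta_n)\,d_2^2\le C\log^3n .$$

### 2.1 Estimating the fixed effects

**Theorem 1.** *Under A1–A3, for every $\beta\in\mathcal B$,*
$$\sup_{g\in\mathcal G}\mathbb E\|\hat\beta-\beta\|^2\le n^{-1+o(1)} .$$

No replicates are needed, because variation in $u$ takes their place. If $u$ were constant, single responses would not identify the scale of $\beta$ for unrestricted $g$, since the logistic law is self-decomposable.

## 3 Theory

Fix $\beta$. Let $\Omega$ be the set of past pairs $(a,u)$, where $a=\beta_0+x^\top\beta_1$. Let $\tilde\Omega$ be the corresponding set of future pairs $(b,v)$. Both are bounded planar domains. Let $U$ and $V$ be the open intervals over which $u$ and $v$ range.

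The function $z\mapsto\Lambda(a+uz)$ has poles at
$$z_j(a,u)=(\mathrm i\pi j-a)/u,\qquad j\text{ odd}.$$
Put $E_j=z_j(\Omega)$ and $E=\bigcup_jE_j$, and define $\tilde E_j$ and $\tilde E$ from $\tilde\Omega$ in the same way. The exponential rates at which products of logistic factors approach their limits form the sets
$$F=\bigcup_{k\ge1}kU,\qquad \tilde F=\bigcup_{k,m\ge0,\ k+m\ge1}(kU+mV).$$
For planar Brownian motion, define
$$\omega(z)=\mathbb P_z(\text{hit }E\text{ before }\mathbb R),\qquad \varpi_\kappa(s)=\mathbb P_s(\text{hit }F\text{ before the line }\Re s=-\kappa),$$
with $\varpi_\infty\equiv1$. Let $\mathbb H$ be the upper half-plane. The three design exponents are
$$\rho_{\rm pole}=\inf_{\tilde E}\omega,\qquad \rho_{\rm tail}=\inf_{\tilde F}\varpi_\kappa,\qquad \rho_{\rm gap}=\sup\big\{c\in(0,1):\{\omega>c\}\cap\mathbb H\text{ is connected}\big\}.$$

**Theorem 2.** *Under A1–A3, let*
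$$\rho=\min\{\rho_{\rm pole},\ \rho_{\rm tail},\ \max(\rho_{\rm gap},\tau)\}.$$
*Then $0<\rho\le1$, and for every $\beta\in\mathcal B$,*
$$\inf_{\hat p}\sup_{g\in\mathcal G}\mathrm{Reg}_n(\beta,g;\hat p)=n^{-\rho+o(1)},\qquad \sup_{g\in\mathcal G}\mathrm{Reg}_n(\beta,g;\hat p^{\rm ML})=n^{-\rho+o(1)} .$$
*The infimum includes prdes that know $\beta$ and both covariate laws.*

The exponent $\rho_{\rm pole}$ falls below one when the future design probes $g$ at a finer scale, or at other locations, than the past did. The exponent $\rho_{\rm tail}$ falls below one when it probes the tails of $g$ at new exponential rates. The exponent $\rho_{\rm gap}$ depends on the past design alone. It is the height of the lowest mountain pass of $\omega$ that must be crossed to join the sets $E_1,E_3,\dots$, and it measures how well single responses reveal the dependence within a unit.

### 3.1 Proof Overview

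The upper bounds follow from Lemma 1 and a deterministic stability theorem.

**Theorem 3.** *Let $(\beta,g_n)$ and $(\check\beta_n,\check g_n)$ be sequences in $\mathcal B\times\mathcal G$ with $d_1\le n^{-1/2+o(1)}$ and $d_2\le n^{-\tau/2+o(1)}$. Then*
$$\|\check\beta_n-\beta\|\le n^{-1/2+o(1)}\qquad\text{and}\qquad d_\infty\le n^{-\rho/2+o(1)} .$$

Let $S$ be the Cauchy transform of $\check g_n-g_n$. Single responses control the sum $\sum_jS(z_j)$. The poles move in different directions as $(a,u)$ varies, so a differential operator of high order isolates each term. This determines $S$ on each $E_j$ up to a polynomial $P_j$.

The polynomials can be compared by continuation through a mountain pass of $\omega$, or by using replicates. These two routes give $\max(\rho_{\rm gap},\tau)$. Continuation to the future poles gives $\rho_{\rm pole}$. What remains is a pair of Laplace transforms that are small on $F$, and continuing them gives $\rho_{\rm tail}$. Three constructions show that each of these losses is unavoidable.

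### 3.2 Highly data scarce regime

When $\tau=0$, the exponent is the smallest of the three design exponents. For rectangular designs they can be described further.

**Corollary 1.** *Let $\Omega=(-A,A)\times(u_0,u_1)$ and $V=(v_0,v_1)$.*

*(a) We have $\rho_{\rm gap}=1$ if and only if $u_1\ge3u_0$. In particular, if $\tilde\Omega\subset\Omega$ and there are no replicates, the minimax regret is $n^{-1+o(1)}$ if and only if $u_1\ge3u_0$.*

*(b) We have $\rho_{\rm pole}\le\min(1,u_1/v_1)$. As $A\to\infty$ with $\tilde\Omega$ fixed, $\rho_{\rm pole}$ converges to this bound and $\rho_{\rm gap}\to1$.*

*(c) If $u_1\ge2u_0$ and $\kappa<\infty$, then*
$$\rho_{\rm tail}=\frac2\pi\arcsin\min\Big\{1,\frac{v_0+\kappa}{u_0+\kappa}\Big\}.$$

## 4 Worked Designs

The following cases are computed from Theorem 2 and Corollary 1, with $\Omega=(-A,A)\times U$.

**Case A.** Let $U=(1,3)$ and $\tilde\Omega=\Omega$. Then $\rho=1$ for every $\tau$ and $\kappa$. One bit per unit suffices to predict a second bit at a nearly parametric rate.

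**Case B.** Let $U=(1,2)$ and $\tilde\Omega=\Omega$. Then $\rho=\max(\rho_{\rm gap},\tau)$ with $0<\rho_{\rm gap}<1$. The value of replication has a phase transition at $\tau=\rho_{\rm gap}$.

**Case C.** Let $U=(1,3)$ and $V=(1,6)$. Then $\rho=\rho_{\rm pole}\le1/2$, even if half of the units have replicates. The exponent tends to $1/2$ as $A\to\infty$.

**Case D.** Let $U=(1,3)$ and $\tilde\Omega=\frac13\Omega$, so the past and future supports are disjoint. Here $\tilde E_j=E_{3j}$, and hence $\rho=\rho_{\rm tail}$. This equals $\frac2\pi\arcsin\frac13\approx0.22$ under a fourth-moment bound and about $0.46$ when $\kappa=1$. For sub-Gaussian random effects it equals one.

## 5 Discussion

In model (1), the cost of a covariate shift is governed by the poles and decay rates of the past and future likelihoods. Case D shows that a shift can leave the exponent unchanged even when no density ratio exists. Theorem 3 also supports risk calibration. It controls all cell probabilities, so (2) estimates risk differences between Bayes prdes with error $n^{-\rho/2+o(1)}$, uniformly over $\mathcal B\times\mathcal G$.

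Our results determine exponents and leave the factor $n^{o(1)}$ open. They concern a scalar random effect with a continuously varying covariate, so the pure random-intercept model is not covered. Vector random effects would need a new argument, as would links without poles such as the probit.

## 6 Appendix

### 6.1 Notation and Supplementary Lemmas

The indices $j,l$ are odd integers. Constants do not depend on $n$.

**Geometry.** Put $\xi=-a/u$ and $t=\pi/u$, so that $z_j=\xi+\mathrm ijt$. We also regard $\Omega$ as a domain in the $(\xi,t)$-plane, and fix an open box $I_1\times I_2$ inside it. There is $j_*>0$ such that $jI_2$ meets $(j+2)I_2$ for all $j\ge j_*$. Hence $\bigcup_{j\ge j_*}E_j$ is connected and contains a vertical half-strip. The set $E\cup\tilde E$ lies in a strip $|\Re z|\le R_0$, at positive distance from $\mathbb R$. The set $F$ contains a ray.

Planar Brownian motion immediately makes loops around its starting point, so every point of $\bar E$ and $\bar F$ is regular. Thus $\omega$ and $\varpi_\kappa$ are continuous, are positive and superharmonic in their half-planes, and equal one on $\bar E$ and $\bar F$ respectively. Because of the half-strip, $\omega(z)\to1$ as $|\Im z|\to\infty$ within any vertical strip. These facts imply $\rho>0$.

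Every component of $\{\omega>c\}$ contains some $E_j$, since otherwise optional stopping would give $\omega=c$ on it. Therefore $\{\omega>c\}\cap\mathbb H$ is connected for $c<\rho_{\rm gap}$ and disconnected for $\rho_{\rm gap}<c<1$.

**Products.** Let $\Pi$ be the set of products of between one and $2\bar K$ factors $\Lambda(a+uz)$ with $(a,u)\in\Omega\cup\tilde\Omega$. Let $\Pi_0$ consist of the products whose factors all come from $\Omega$. Cell probabilities are fixed linear combinations of $1$ and integrals $\int\psi\,dg$ with $\psi\in\Pi$. They are Lipschitz in $\beta$ and, by tightness of $\mathcal G$, bounded away from zero. Two facts hold uniformly over $\psi\in\Pi$.

(P1) The function $\psi$ is bounded at any fixed distance from its poles, and it has boundedly many poles in a bounded set. So contours can be adjusted to keep a fixed distance from the poles. The sum of the enclosed residues of $\psi f$ at these poles is at most $C_\epsilon\sup|f|$, with the supremum over their $\epsilon$-neighborhood. This holds even when poles collide, as one sees by integrating over the boundary of that neighborhood.

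(P2) On $\pm\Re z>R_0$, geometric series give $\psi(z)=\psi(\pm\infty)+\sum_sc_se^{\mp sz}$ with $|c_s|\le e^{R_0s}$. The exponents $s$, listed with multiplicity, have a polynomially growing counting function. They lie in $\tilde F$, and in $F$ if $\psi\in\Pi_0$.

**Levels.** Functions and measures below depend on $n$. Unless stated otherwise, $N=\frac12\log n$. We write $f\approx_\lambda h$ on a set $X$ if
$$\limsup_{n\to\infty} N^{-1}\log\sup_{X_0}|f-h|\le-\lambda\quad\text{for every compact }X_0\subset X .$$
We call $f$ *tame* if $f\approx_00$. The lemmas of this subsection hold for arbitrary sequences and any $N\to\infty$. They are therefore uniform in auxiliary parameters that range over compact sets.

Choose integers $J\equiv1\pmod 4$ with $J\sim N/\sqrt{\log N}$. Then $C^J=e^{o(N)}$ for every $C$, and $J^{-J}\approx_\lambda0$ for every $\lambda$.

**Lemma 2.** *(a) Let $f$ be holomorphic and tame on a domain $G\subset\mathbb C$. Let $f\approx_\lambda0$ on $X\subset G$, which is open or a union of open real intervals. Let $h(z)$ be the probability of hitting $X$ from $z$ before leaving $G$. Then $f\approx_{\lambda c}0$ on $\{h>c\}$. If $G=\mathbb C$, then $f\approx_\lambda0$ on $\mathbb C$. For open $X$ it suffices to assume the bound pointwise.*

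*(b) Let $f$ be holomorphic and tame on a complex neighborhood of an open set $X\subset\mathbb R^m$. If $\|f\|_{L^2(X_0)}\approx_\lambda0$ for every compact cube $X_0\subset X$, then $\max_{|\alpha|\le J}|\partial^\alpha f|/\alpha!\approx_\lambda0$ on $X$.*

*(c) Let $A_j,B_j$ be polynomials of degree at most $J$, indexed by a fixed finite set. If $\sum_j\{A_j(z_j)+tB_j(z_j)\}\approx_\lambda0$ on $I_1\times I_2$, then the same holds on $\mathbb C^2$. Moreover $B_j^{(r)}\approx_\lambda0$ on $\mathbb C$ for a fixed $r\ge1$.*

*Proof.* (a) Apply optional stopping to the subharmonic function $\log|f|$, using a compact subset of $X$ and a relatively compact subdomain of $G$. Exhausting $X$ and $G$ gives $\limsup N^{-1}\log|f(z)|\le-\lambda h(z)$. For subharmonic functions that are locally uniformly bounded above, a constant pointwise bound on the upper limit over an open set holds locally uniformly (Hartogs' lemma; Hörmander, 1990, Theorem 1.6.13). This gives the first and last claims. When $G=\mathbb C$, recurrence gives $h\equiv1$.

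(b) Expand $f$ in the orthonormal Legendre polynomials of $X_0$. The coefficient of index $\alpha$ is at most $e^{o(N)}\min(e^{-\lambda N},e^{-c|\alpha|})$. For small $\delta>0$, that Legendre polynomial is at most $C_\delta e^{\delta|\alpha|}$ on some complex neighborhood of $X_0$. So $|f|\le e^{-\lambda(1-\delta/c)N+o(N)}$ there. Cauchy's estimates cost a factor $C_\delta^J$. Now let $\delta\to0$.

(c) On a bounded subset of $\mathbb C^2$, a polynomial of degree $J+1$ is at most $C^J$ times its supremum on a fixed real box. This proves the first claim. As in the study of ridge functions (Diaconis and Shahshahani, 1984), apply the operator
$$(\partial_t-\mathrm ij\partial_\xi)\prod_{l\ne j}(\partial_t-\mathrm il\partial_\xi)^2 .$$
Only a nonzero constant multiple of a fixed derivative of $B_j$ survives. ∎

Until Section 6.5, all measures are signed and satisfy $\int(1+|\gamma|)\,d|\nu|\le C$. Put
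$$D_\nu(a,u)=\int\Lambda(a+u\gamma)\,d\nu,\qquad S_\nu(z)=\int\frac{d\nu(\gamma)}{\gamma-z},\qquad S_\nu^{[J]}(z)=\frac{S_\nu^{(J)}(z)}{J!}=\int\frac{d\nu(\gamma)}{(\gamma-z)^{J+1}} .$$
For complex $(a,u)$ close to a compact subset of $\mathbb R\times(0,\infty)$, the line $a+u\mathbb R$ stays away from the poles of $\Lambda$. So Lemma 2(b) applies to $D_\nu$, and to integrals of products of logistic factors.

The expansion $\Lambda(w)=\frac12+\sum_j(w-\mathrm i\pi j)^{-1}$ gives
$$\Phi_\nu(\xi,t):=u\{D_\nu(a,u)-\nu(\mathbb R)/2\}=\sum_jS_\nu(z_j). \tag{3}$$
The terms $\pm j$ are grouped, and each pair is $O(j^{-2})$ locally uniformly. We call $\nu$ *$\lambda$-flat* if $\sum_j|S_\nu^{[J]}(z_j)|\approx_\lambda0$ on $\Omega$. The next lemma separates the terms of (3) with annihilating polynomials, as in Prony's method.

**Lemma 3.** *Let $L=e_1\xi+e_2t$, where $(e_1,e_2)$ is a real unit vector. If $\Phi_\mu+L\,\partial_\xi\Phi_\nu\approx_\lambda0$ on $\Omega$, then $\mu$ and $\nu$ are $\lambda$-flat.*

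*Proof.* Write $L=e_1z_j+\sigma_jt$, where $\sigma_j=e_2-\mathrm ije_1$ and $|\sigma_j|\ge1$. Let $Q(w)=\sum_kQ_kw^k$ have degree at most $J-2$. Apply $(J!)^{-1}\sum_kQ_k\mathrm i^{-k}\partial_t^k\partial_\xi^{J-k}$ to $\Phi_\mu+L\partial_\xi\Phi_\nu$. By (3) and Lemma 2(b),
$$\Big|\sum_j\{A_jQ(j)+B_jQ'(j)\}\Big|\le\varepsilon\sum_k|Q_k|,\qquad\varepsilon\approx_\lambda0, \tag{4}$$
where
$$B_j=-\mathrm i\sigma_jS_\nu^{[J]}(z_j),\qquad A_j=S_\mu^{[J]}(z_j)+Je_1S_\nu^{[J]}(z_j)+L\,(S_\nu^{[J]})'(z_j).$$
Directly from the definitions, $|A_j|+|B_j|\le C^J|j|^{-J}$.

There are $(J-1)/2$ odd integers with $|j|<J/2$. For one of them, $l$, put
$$Q^l(w)=\prod_{|j|<J/2,\ j\ne l}\Big(\frac{w-j}{l-j}\Big)^2 .$$
This polynomial has degree $J-3$, and its denominator is at least $\{((J-3)/2)!\}^2\ge(J/C)^J$. Hence both $Q=(w-l)Q^l$ and $Q=Q^l$ satisfy
$$\sum_k|Q_k|\le C^J,\qquad |Q(j)|+|Q'(j)|\le C^JJ^{-J}|j|^{J-2}\quad\text{for }|j|>J/2 .$$
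The first choice in (4) gives $|B_l|\le C^J(\varepsilon+J^{-J})$. Since $|(Q^l)'(l)|\le J$, the second choice gives the same bound for $|A_l|$. These bounds are uniform in $l$. The terms with $|j|>J/2$ contribute at most $C^JJ^{-J}$ to the sums that define flatness.

Thus $\nu$ is $\lambda$-flat. The map $z_j$ sends a disc in $\Omega$ onto a set containing a disc of the same radius. So Cauchy's estimate bounds $(S_\nu^{[J]})'(z_j)$ at level $\lambda$, uniformly in $|j|<J/2$. The bound on $A_j$ now shows that $\mu$ is $\lambda$-flat. ∎

**Lemma 4.** *Let $\nu$ be $\lambda$-flat. For $|j|\le j_*$, let $P_j$ be the Taylor polynomial of degree $J-1$ of $S_\nu$ at a fixed point of $E_j$. Put $P_{\pm j}=P_{\pm j_*}$ for $j>j_*$, and $q_j=P_{j-2}-P_j$. Let $\Psi_\nu(\cdot,t)$ be the Taylor polynomial of degree $J-1$ of $\Phi_\nu(\cdot,t)$ at a fixed point of $I_1$. These polynomials are tame, and the following hold.*

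*(a) $S_\nu\approx_\lambda P_j$ on $E_j$. For $0<c<1$, $S_\nu\approx_{\lambda c}P_j$ on the component of $\{\omega>c\}$ that contains $E_j$.*

*(b) $\Psi_\nu\approx_\lambda\Phi_\nu$ and $\partial_\xi\Psi_\nu\approx_\lambda\partial_\xi\Phi_\nu$ on $I_1\times I_2$. On $\mathbb C\times I_2$,*
$$\Psi_\nu(\xi+2\mathrm it,t)-\Psi_\nu(\xi,t)\approx_\lambda\sum_{|j|\le j_*}q_j(z_j). \tag{5}$$

*Proof.* The $k$th Taylor coefficients are at most $C^{k+1}$, which gives tameness. The function $S_\nu^{[J]}$ is tame off $\mathbb R$, and $S_\nu^{[J]}\approx_\lambda0$ on $E$. By Lemma 2(a), $S_\nu^{[J]}\approx_{\lambda c}0$ on $\{\omega>c\}$. Taylor's formula reads
$$S_\nu(z)-P_j(z)=J\int^z(z-w)^{J-1}S_\nu^{[J]}(w)\,dw$$
along any path from the base point that avoids $\mathbb R$. This proves (a). Taylor's formula in $\xi$, with (3) and flatness, proves the first sentence of (b).

For a large odd $H$, put
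$$\Phi^H(\xi,t)=\sum_{|j|\le H}P_j(z_j)+\sum_{|j|>H}S_\nu(z_j).$$
This function is holomorphic and tame in $\xi$ on $|\Im\xi|<Ht$, and $\Phi^H\approx_\lambda\Psi_\nu$ on $I_1\times I_2$. Given $\delta>0$ and a bounded set of $\xi$, Lemma 2(a) gives $\Phi^H\approx_{\lambda-\delta}\Psi_\nu$ on that set once $H$ is large. Telescoping gives
$$\Phi^H(\xi+2\mathrm it,t)-\Phi^H(\xi,t)=\sum_jq_j(z_j)+(P_{j_*}-S_\nu)(z_{H+2})-(P_{-j_*}-S_\nu)(z_{-H}).$$
By (a), the last two terms are $\approx_\lambda0$ on $I_1\times I_2$. Letting $\delta\to0$ proves (5) there. Both sides of (5) are tame polynomials in $\xi$, so it extends to $\mathbb C\times I_2$. ∎

### 6.2 Proof of Lemma 1

This is the usual entropy argument (Wong and Shen, 1995; Ghosal and van der Vaart, 2001). Each integrand in a cell probability is within $1/n$ of a constant on $\pm\gamma>C\log n$. Partition the remaining range into $O(\log n)$ intervals of small fixed length. On each interval the integrand is within $1/n$ of its geometrically convergent Taylor series, truncated at degree $O(\log n)$. Rounding $\beta$ and the resulting $O(\log^2n)$ local moments of $g$ gives a $d_\infty$-net of radius $C/n$ and log-cardinality $O(\log^3n)$.

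For a net point, let $\mathrm{LR}$ be its likelihood ratio to the truth, and let $1-\mathsf h_i^2$ be the Hellinger affinity for the past covariates and responses of unit $i$. Then $\mathbb E\,\mathrm{LR}^{1/2}\le\exp(-\sum_i\mathsf h_i^2)$. By Markov's inequality and a union bound, with probability at least $1-1/n$ every net point satisfies
$$\tfrac12\log\mathrm{LR}+\sum_i\mathsf h_i^2\le C\log^3n .$$
Cell probabilities are bounded below, so the net point nearest to $(\hat\beta,\hat g)$ has $\log \mathrm{LR}\ge-C$. Finally, $d_1^2\le C\mathsf h_i^2$ for every $i$, $d_2^2\le C\mathsf h_i^2$ when $K_i\ge2$, and $d_2\le1$. ∎

### 6.3 Proof of Theorem 3

We drop the index $n$ and put $\mu=\check g-g$.

**Step 1: Reducing the fixed effects to two scalars.** By Lemma 2(b), the two single-response probabilities and their $x$-gradients agree at level $1$ on $\mathcal X$. At a fixed point, the gradients are $\beta_1$ and $\check\beta_1$ multiplied by scalars in $[c,1/4]$. Hence $\check\beta_1\approx_1(1+\theta_1)\beta_1$ for a bounded $\theta_1$. With $\theta_0=\check\beta_0-(1+\theta_1)\beta_0$, we get
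$$D_g(a,u)\approx_1D_{\check g}(a+\theta_1a+\theta_0,u)\quad\text{on }\Omega. \tag{6}$$

Take any subsequence along which $g,\check g,\theta_0,\theta_1$ converge. In the limit (6) is an identity on $\Omega$, and by analyticity on $\mathbb R\times(0,\infty)$. Letting $u\downarrow0$ gives $\Lambda(a)=\Lambda(a+\theta_1a+\theta_0)$ for all $a$. Thus $\theta:=(\theta_1^2+\theta_0^2/\pi^2)^{1/2}\to0$.

**Step 2: The rate for the fixed effects.** Suppose that $\theta\approx_10$ fails. Then $\theta\ge e^{-cN}$ along a subsequence, for some $c<1$. In this step only, replace $N$ by $\log(1/\theta)$ and redefine $J$ accordingly. A Taylor expansion of (6) gives, for some $\delta>0$,
$$\Phi_\mu+L\,\partial_\xi\Phi_\nu\approx_{1+\delta}0\quad\text{on }\Omega,\qquad\text{where }\nu=\theta\check g,\quad \theta L=\theta_1\xi-\theta_0t/\pi .$$
By Lemma 3, $\mu$ and $\nu$ are $(1+\delta)$-flat. By Lemma 4, $\Psi_\mu+L\partial_\xi\Psi_\nu\approx_{1+\delta}0$ on $I_1\times I_2$, and hence on $\mathbb C\times I_2$.

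Take the second difference in $\xi$ with step $2\mathrm it$, and use (5). Writing $q_j^\mu$ and $q_j$ for the polynomials of $\mu$ and $\nu$, we obtain
$$\sum_j\big\{(q^\mu_{j-2}-q^\mu_j)(z_j)+(L+4\mathrm ie_1t)\,q_{j-2}'(z_j)-L\,q_j'(z_j)\big\}\approx_{1+\delta}0 .$$
Since $L=e_1z_j+\sigma_jt$, this sum has the form in Lemma 2(c), with $B_j=\sigma_{j-4}q_{j-2}'-\sigma_jq_j'$. We have $|\sigma_j|\ge1$, and $q_j=0$ for $j\le-j_*$. Induction on $j$ gives $q_j^{(r+1)}\approx_{1+\delta}0$.

Divide by $\theta$, and now let $P_{\pm1}$ denote the polynomials of $\check g$. We have shown that $\check g$ is $\delta$-flat, and that $P_1-P_{-1}\approx_\delta2\pi\mathrm i\,p$ for a polynomial $p$ of degree at most $r$. By Lemma 4(a), $S_{\check g}-P_{\pm1}$ is exponentially small in $N$ on each compact subset of $\pm\mathbb H$.

For real $y$, let $k_y(z)$ be the multiple of $\{1+(z-y)^2\}^{-J}$ that is a probability density on $\mathbb R$. It is at most $C^J$ on circles of radius $1/2$ about its poles $y\pm\mathrm i$. The residues of $k_yP_{-1}$ sum to zero, since $\deg P_{-1}\le2J-2$. So, uniformly for bounded $y$,
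$$\int k_y\,d\check g=\sum_\pm\operatorname{Res}_{y\pm\mathrm i}(k_yS_{\check g})=\operatorname{Res}_{y+\mathrm i}\{k_y(P_1-P_{-1})\}+o(1)=\int k_y(\gamma)p(\gamma)\,d\gamma+o(1).$$
As a function of $y$, the left side is a tight sequence of probability densities. The last integral is a polynomial in $y$ of degree at most $r$. The $L^1$ norm of such a polynomial on $[-M,M]$ is at most $C_rM/M_1$ times its $L^1$ norm on $[-M_1,M_1]$. Taking $M$ large, and then $M_1$ much larger, contradicts tightness.

Hence $\check\beta\approx_1\beta$. We return to $N=\frac12\log n$ and replace $\check\beta$ by $\beta$, which changes cell probabilities only at level $1$. By Lemma 2(b), $D_\mu\approx_10$ on $\Omega$, and the $\mu$-integral of a product of two past factors is $\approx_\tau0$ on $\Omega^2$.

**Step 3: Comparing the polynomials.** Write $S=S_\mu$. By Lemma 3 with $\nu=0$, $\mu$ is $1$-flat. Let $P_j$ and $q_j$ be its polynomials, and put $P=P_{j_*}$. Since $\Psi_\mu\approx_10$, (5) gives $\sum_jq_j(z_j)\approx_10$. By Lemma 2(c) this holds on $\mathbb C^2$. At $t=0$ the sum telescopes. After multiplication by $t$, Lemma 2(c) also bounds each $q_j^{(r)}$. Thus
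$$P_{-j_*}\approx_1P,\qquad (P_j-P)^{(r)}\approx_10\quad\text{for all }j. \tag{7}$$

We claim further that
$$P_j\approx_{\max(\rho_{\rm gap},\tau)}P\quad\text{for all }j. \tag{8}$$
For $c<\rho_{\rm gap}$, all the $E_j$ in one half-plane lie in one component of $\{\omega>c\}$. So $P_j\approx_cP$ by Lemma 4(a) and (7).

To reach level $\tau$, fix $(a_1,u_1)\in\Omega$, and put $\phi(z)=\Lambda(a_1+u_1z)$ and $d\nu=\phi\,d\mu$. Then $\Phi_\nu\approx_\tau0$. By Lemmas 3 and 4, $S_\nu\approx_\tau P_j^\nu$ on $E_j$ for a tame polynomial $P_j^\nu$. The function $1/\phi$ is entire, so
$$\Xi(z)=\int\frac{\phi(\gamma)/\phi(z)-1}{\gamma-z}\,d\mu(\gamma)$$
is entire and tame. It equals $S_\nu/\phi-S$ off $\mathbb R$. Hence the tame entire function $P_j^\nu/\phi-P_j-\Xi$ is $\approx_\tau0$ on $E_j$, and therefore on $\mathbb C$.

Evaluate this function at $z=z_{j_*}(a_1,u_1)$, where $1/\phi$ vanishes. We get $P_j(z)\approx_\tau S(z)\approx_1P(z)$. Since $(a_1,u_1)$ was arbitrary, this holds at every point of $E_{j_*}$. Lemma 2(a) now gives (8).

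For the rest of the proof, fix $0<\lambda<\rho$. By (8) and Lemma 4(a),
$$S\approx_\lambda P\quad\text{on }\{\omega>\lambda\},\text{ which contains the closure of }E\cup\tilde E. \tag{9}$$

**Step 4: Splitting off the tails.** For an open interval $U_0$ with closure in $U$, define $F_0$ and $\varpi^0$ from $U_0$ as $F$ and $\varpi_\kappa$ were defined from $U$. As $U_0\uparrow U$, $\varpi^0\uparrow\varpi_\kappa$. The convergence is uniform on the closure of $\tilde F$, by Dini's theorem and because $F_0$ contains a ray. Choose $U_0$ and $\delta>0$ so that $(1-2\delta)\varpi^0>\lambda$ on that closure.

Let $R>R_0+1$ be a large constant, to be fixed in Step 5. Then choose $H$ so that $\omega>1-\delta$ on $\{|\Re z|\le R,\ |\Im z|\ge H\}$. By (7) and Lemma 4(a), $S\approx_{1-\delta}P$ on this set.

Let $\mu_1$ be the restriction of $\mu$ to $[-R-1,R+1]$, and let $\mu_2=\mu-\mu_1$. Let $\Gamma_+$ be the segment from $R-\mathrm iH$ to $R+\mathrm iH$, and let $\Gamma_+^*$ be the broken line with the same ends through $R+2$. Let $\Gamma_-$ and $\Gamma_-^*$ be their images under $z\mapsto-z$. Define
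$$\ell_\pm(\psi)=\int_{\pm\gamma>R+1}\psi\,d\mu-\frac1{2\pi\mathrm i}\int_{\Gamma_\pm^*}\psi S_{\mu_1}\,dz-\frac1{2\pi\mathrm i}\int_{\Gamma_\pm}\psi\,(S_{\mu_2}-P)\,dz .$$

Let $\psi$ be in $\Pi$, or be a fixed derivative of a logistic factor. Close both pairs of curves with the same top and bottom paths, chosen within $|\Re z|\le R$, $H\le|\Im z|\le H+1$ and away from the poles of $\psi$. Apply the residue theorem to $\psi S_{\mu_1}$ on the outer contour and to $\psi(S_{\mu_2}-P)$ on the inner contour, and add. On the top and bottom paths the integrands sum to $\psi(S-P)$. Therefore
$$\int\psi\,d\mu\approx_{1-\delta}\ell_+(\psi)+\ell_-(\psi)+\sum\operatorname{Res}\{\psi(S-P)\}, \tag{10}$$
where the sum is over the enclosed poles of $\psi$.

Each $\ell_\pm$ is integration against a complex measure on $\{\pm\Re z\ge R\}$. This measure has total variation at most $e^{o(N)}$, and it agrees with $\mu$ on that half-plane outside a fixed compact set. By A3, the Laplace transforms $\mathcal L_\pm(s)=\ell_\pm(e^{\mp sz})$ are holomorphic and tame on $\Re s>-\kappa$.

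**Step 5: Bounding the tails.** Apply (10) to $\psi(z)=\Lambda^{(r)}(a+uz)$ with $(a,u)\in\Omega$. The left side is $\partial_a^rD_\mu\approx_10$. The residues are bounded multiples of $(S-P)^{(r)}(z_j)$, which are $\approx_10$ by (7). So
$$\Upsilon_u(a):=(\ell_++\ell_-)\big(\Lambda^{(r)}(a+u\,\cdot)\big)\approx_{1-\delta}0\quad\text{on }\Omega .$$
The function $\Upsilon_u$ is holomorphic, tame and $2\pi\mathrm i$-periodic on $|\Re a|<uR$.

Put $\alpha=(R_0+1)\sup U$. Finitely many boxes, compactly contained in $\Omega$, have $u$-ranges that cover the closure of $U_0$. So if $R$ is large enough, Lemma 2(a) gives $\Upsilon_u\approx_{1-2\delta}0$ on $|\Re a|\le\alpha$, uniformly in $u\in U_0$. This choice of $R$ does not depend on $H$.

The coefficient of $e^{\mp ka}$ in $\Upsilon_u$ has modulus $k^r|\mathcal L_\pm(ku)|$. Cauchy's estimate therefore gives
$$|\mathcal L_\pm(ku)|\le\varepsilon\,e^{-\alpha k}\qquad(k\ge1,\ u\in U_0),\qquad\varepsilon\approx_{1-2\delta}0 . \tag{11}$$
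By Lemma 2(a), $\mathcal L_\pm\approx_\lambda0$ on the closure of $\tilde F$. Every large $s$ has the form $ku$ with $u\in U_0$, so (11) also controls large $s$. Together,
$$\sup_{s\in\tilde F}\,e^{(R_0+1)s}\,|\mathcal L_\pm(s)|\approx_\lambda0 . \tag{12}$$

**Final step.** Let $\psi\in\Pi$, and let $\psi_0$ be one fixed past factor. Then $\psi-\psi_0$ vanishes at $\pm\infty$, so (P2) and (12) give $\ell_\pm(\psi-\psi_0)\approx_\lambda0$. By (9) and (P1), the residue sums in (10) for $\psi$ and $\psi_0$ are $\approx_\lambda0$. Also $\int\psi_0\,d\mu\approx_10$. Hence $\sup_{\psi\in\Pi}|\int\psi\,d\mu|\approx_\lambda0$. Let $\lambda\uparrow\rho$. ∎

### 6.4 Proof of Theorem 1 and of the upper bound in Theorem 2

Let $\Delta_n$ be the supremum of $d_\infty$ over all pairs $(\beta,g)$ and $(\check\beta,\check g)$ that satisfy the inequality of Lemma 1. Applying Theorem 3 to nearly maximizing pairs gives $\Delta_n\le n^{-\rho/2+o(1)}$. Cell probabilities are bounded below, so each KL divergence in the regret is at most $Cd_\infty^2$. The regret of $\hat p^{\rm ML}$ is thus at most $C\Delta_n^2+C/n$. The same argument with $\|\check\beta-\beta\|$ in place of $d_\infty$ proves Theorem 1. ∎

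### 6.5 Proof of the lower bound in Theorem 2

Put $D^{(2)}_\mu(a,u,b,v)=\int\Lambda(a+u\gamma)\Lambda(b+v\gamma)\,d\mu$.

**Lemma 5.** *Let $\lambda<1$. Suppose that complex measures $\mu=\mu_n$ satisfy the following.*

*(i) $\mu(\mathbb R)=0$ and $\int\{1+W(|\gamma|)\}\,d|\mu|\le e^{o(N)}$.*

*(ii) $\sup_\Omega|D_\mu|\approx_10$ and $\sup_{\psi\in\Pi_0}|\int\psi\,d\mu|\approx_\tau0$.*

*(iii) $|D^{(2)}_\mu|\ge ce^{-\lambda N}$ at a fixed point of $\Omega\times\tilde\Omega$, for all large $n$.*

*Then the minimax regret is at least $n^{-\lambda-o(1)}$.*

*Proof.* We use Le Cam's two-point method. Passing to the real or imaginary part, assume that $\mu$ is real. Fix $\delta>0$. Complete the positive and negative parts of $e^{-\delta N}\mu$ to probability measures $g_\pm$ by adding the same mass at zero. By (i), $g_\pm\in\mathcal G$ for large $n$. By (ii), the squared Hellinger distances between the two laws of each unit's data sum to $o(1)$.

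Consider a unit with $K_i=1$. Let $p_\pm=D^{(2)}_{g_\pm}/D_{g_\pm}$ be the Bayes probability of $\tilde Y_{i1}=1$ given $Y_{i1}=1$. Then
$$|p_+-p_-|\ge e^{-\delta N}\big(|D_\mu^{(2)}|-|D_\mu|\big).$$
By Lemma 2(b), applied along subsequences, (iii) forces the $L^2$ norm of $D_\mu^{(2)}$ under the covariate law to be at least $e^{-\lambda N-o(N)}$.

On $\{Y_{i1}=1\}$, Pinsker's inequality shows that the two KL losses of any $\hat p_i$ sum to at least $(p_+-p_-)^2$. Integrate this against the minimum of the two laws of the data. That minimum dominates the product of the minimum for unit $i$ and the minimum for the other units. The first gives $\{Y_{i1}=1\}$ mass at least $c$ given the covariates, and the second has mass $1-o(1)$. So the two expected losses sum to at least $n^{-\lambda-\delta-o(1)}$. A positive fraction of the units have $K_i=1$, and $\delta$ is arbitrary. ∎

The measures come from the following theorem (Hörmander, 1990, Theorem 4.4.2). If $\varphi$ is subharmonic on an open set $G\subset\mathbb C$ and $\int_G|w|^2e^{-\varphi}<\infty$, then $\bar\partial X=w$ has a solution with
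$$\int_G|X|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int_G|w|^2e^{-\varphi}.$$

**Lemma 6.** *Let $h:G\to[0,1]$ be uniformly continuous and superharmonic. Let $\chi\in C_c^\infty(G)$, with $h\le\lambda$ on $\Sigma=\operatorname{supp}\bar\partial\chi$. Let $Q$ be a fixed polynomial with no zero on $\Sigma$, and put $m=\deg Q+2$. Then there are holomorphic functions $f=f_n$ on $G$ such that, for every $\epsilon>0$:*

*(a) $f=e^{-\lambda N}\chi$ at the zeros of $Q$ in $G$.*

*(b) $|f|\le C_\epsilon(1+|z|)^m$ at distance at least $\epsilon$ from $\partial G$.*

*(c) $|f-e^{-\lambda N}\chi|\le(1+|z|)^me^{-Nh(z)+o(N)}$, uniformly at distance at least $\epsilon$ from $\partial G\cup\Sigma$.*

*Proof.* Take $\varphi=-2Nh$ and $w=e^{-\lambda N}\bar\partial\chi/Q$, so that $\int|w|^2e^{-\varphi}\le C$. Put $f=e^{-\lambda N}\chi-QX$. Then $f$ is holomorphic, and $X$ is holomorphic off $\Sigma$, which gives (a). The mean value inequality for $|f|^2$ gives (b). The same inequality for $|X|^2$, on discs whose radius tends slowly to zero, gives (c). ∎

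**Step 1: From functions to measures.** In Steps 2 and 3 we take $G=\mathbb C\setminus[-M,M]$ and $h=\omega_M$, the probability of hitting $E$ before $[-M,M]$. This function is continuous on $\mathbb C$, and it tends to one at infinity because $E$ contains a half-strip. Also $\omega_M-\omega$ is nonnegative and at most the probability of first hitting $\mathbb R$ outside $[-M,M]$. So $\omega_M\to\omega$ locally uniformly as $M\to\infty$.

Given $f$ from Lemma 6, put $\ell(\psi)=-(2\pi\mathrm i)^{-1}\oint\psi f\,dz$, integrating over a thin ellipse around $[-M,M]$. Let $T_k$ be the Chebyshev polynomials of this interval. By Lemma 6(b), $|\ell(T_k)|\le C_\epsilon e^{\epsilon k}$ for every $\epsilon>0$. By Lemma 6(c) on large circles, $\ell(1)\approx_10$.

Let $\mu$ have density $2\sum_{1\le k\le CN}\ell(T_k)T_k$ with respect to the arcsine law on $[-M,M]$. Then (i) holds. The Chebyshev coefficients of $\psi\in\Pi$ decay at a uniform geometric rate, so $\int\psi\,d\mu\approx_1\ell(\psi)$ if $C$ is large. Now push the contour out to a large circle, using (P1). For every $\delta>0$ and a large enough circle,
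$$\int\psi\,d\mu\approx_{1-\delta}\sum\operatorname{Res}(\psi f)\quad\text{uniformly in }\psi\in\Pi, \tag{13}$$
where the sum is over the poles of $\psi$ inside the circle.

**Step 2: The case $\rho_{\rm pole}<\lambda<1$.** Choose $(b,v)\in\tilde\Omega$, a pole $z^*$ of $\Lambda(b+vz)$, and $M$ such that $\omega_M(z^*)<\lambda$. Choose $(a,u)\in\Omega$ with $v/u$ irrational. Then $\psi^*(z)=\Lambda(a+uz)\Lambda(b+vz)$ has only simple poles.

Let $\chi$ equal one near $z^*$, with small support that lies in $\{\omega_M<\lambda\}$ and avoids the other poles. Let $Q$ vanish exactly at the finitely many poles of $\psi^*$ where $\omega_M\le(1+\lambda)/2$. Since $\omega_M=1$ on $\bar E$, (13) and (P1) give $\sup_{\Pi_0}|\int\psi\,d\mu|\approx_10$. On the other hand,
$$\int\psi^*d\mu=e^{-\lambda N}\{v^{-1}\Lambda(a+uz^*)+o(1)\}.$$
Since $\Lambda$ has no zeros, Lemma 5 applies.

**Step 3: The case $\max(\rho_{\rm gap},\tau)<\lambda<\rho_{\rm pole}$.** Take $\rho_{\rm gap}<c<\bar c<\lambda$. The set $\{\omega>c\}\cap\mathbb H$ has a component $O$ that contains some $E_j$ but not $E_{j_*}$. Hence $E\cap O$ is bounded. For $z\in O$,
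$$\omega(z)\le c+\mathbb P_z(\text{hit }E\cap O\text{ before }\mathbb R),$$
and the last probability tends to zero at infinity. So $O\cap\{\omega\ge\bar c\}$ is compact.

Choose $\chi\in C_c^\infty(O)$ equal to one near this compact set, and extend it to the lower half-plane by $\chi(\bar z)=-\chi(z)$. Take $Q=1$, and take $M$ so large that $\omega_M<\lambda$ on $\Sigma$. The function $\chi$ has constant values $\chi_j$ near $\bar E_j$ and $\tilde\chi_l$ on $\tilde E_l$. Finitely many of these values are nonzero, some $\chi_j$ is nonzero, and $\chi_{-j}=-\chi_j$.

By (13), $D_\mu\approx_1e^{-\lambda N}u^{-1}\sum_j\chi_j=0$, uniformly on $\Omega$. Also $\int\psi\,d\mu=O(e^{-\lambda N})$ uniformly on $\Pi_0$. Since $\lambda>\tau$, (ii) holds.

When $v/u$ is irrational, (13) gives $D_\mu^{(2)}=e^{-\lambda N}\{\Theta+o(1)\}$, where
$$\Theta=\sum_j\frac{\chi_j}{u}\,\Lambda\big(b+vz_j(a,u)\big)+\sum_l\frac{\tilde\chi_l}{v}\,\Lambda\big(a+uz_l(b,v)\big).$$
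Fix such $a,u,v$, and view $\Theta$ as a meromorphic function of $b$. The points $b=av/u+\mathrm i\pi(l-jv/u)$ are distinct for distinct $(j,l)$, and the residue of $\Theta$ at such a point is $(\chi_j-\tilde\chi_l)/u$. This is nonzero when $\chi_j\ne0$ and $l$ is large. So $\Theta\not\equiv0$, and (iii) holds for some real $b$ with $(b,v)\in\tilde\Omega$. Lemma 5 applies.

**Step 4: The case $\rho_{\rm tail}<\lambda<1$.** Here $\kappa<\infty$. Choose $(a,u)\in\Omega$ and $(b,v)\in\tilde\Omega$ with $v/u$ irrational, and a nonzero point $s^*$ of $\mathcal S=\mathbb N_0u+\mathbb N_0v$ with $\varpi_\kappa(s^*)<\lambda$. For $\kappa_1>\kappa$, the gambler's ruin formula gives $\varpi_{\kappa_1}-\varpi_\kappa\le(\kappa_1-\kappa)/\inf U$. So we can choose $\kappa_1>\kappa$ with $\varpi_{\kappa_1}(s^*)<\lambda$.

Apply Lemma 6 with $G=\{\Re s>-\kappa_1\}$ and $h=\varpi_{\kappa_1}$. This function is uniformly continuous, since $\bar F$ is a finite union of intervals and a ray. Let $\chi$ be a small bump equal to one near $s^*$. Let $Q$ vanish exactly on the finite set $\mathcal S\setminus\bar F$, which contains $0$ and $s^*$. Put
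$$\mathcal L(s)=f(s)\,e^{-(R_0+1)s}\,(s+\kappa_1+1)^{-m-2}.$$

Invert the Laplace transform along $\Re s=-\kappa_2$, where $\kappa<\kappa_2<\kappa_1$. By Lemma 6(b), $\mathcal L(s)=\int e^{-s\gamma}d\mu$ for a measure $\mu$ on $[R_0+1,\infty)$ whose density is $O(e^{-\kappa_2\gamma})$. Since $\mathcal L(0)=0$, (i) holds.

By Lemma 6(c), $|\mathcal L(s)|\le e^{-N+o(N)}e^{-(R_0+1)s}$ on $\bar F$, so (P2) gives (ii). In the expansion (P2) of $D_\mu^{(2)}$, the exponent $s^*$ occurs once and has a nonzero coefficient. Every other exponent is a zero of $\mathcal L$ or lies in $\bar F$. So (iii) holds, and Lemma 5 applies.

**Final step.** If $\rho<1$, one of Steps 2–4 applies to every $\lambda$ slightly larger than $\rho$, and the lower bound follows.

If $\rho=1$, let $g_-$ be the point mass at $0$, and obtain $g_+$ by moving mass $\epsilon=n^{-1/2}/\log n$ to the point $1$. The squared Hellinger distances sum to $o(1)$, and
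$$p_+-p_-\ge\epsilon\,\Lambda(a+u)\{\Lambda(b+v)-\Lambda(b)\}\ge c\epsilon .$$
The argument of Lemma 5 gives regret at least $c\epsilon^2=n^{-1-o(1)}$. ∎

### 6.6 Proof of Corollary 1

(a) For $j>0$, the set $E_j$ lies in the strip $\pi j/u_1<\Im z<\pi j/u_0$ and contains the part of the imaginary axis in that strip. If $u_1\ge3u_0$, the closures of these segments cover the ray $[\mathrm i\pi/u_1,\mathrm i\infty)$. Then $\omega=1$ on a ray that meets every such $E_j$, so $\rho_{\rm gap}=1$.

If $u_1<3u_0$, a horizontal line separates $\bar E_1$ from all $\bar E_j$ with $j\ge3$. On this line $\omega<1$, and $\omega$ tends to zero at both ends. So $\rho_{\rm gap}<1$. Finally, $\tilde\Omega\subset\Omega$ implies $\tilde E\subset E$ and $\tilde F\subset F$, and hence $\rho_{\rm pole}=\rho_{\rm tail}=1$.

(b) As $A\to\infty$, each $E_j$ increases to its whole strip. By the gambler's ruin formula, $\omega(z)$ increases to $\min(1,u_1|\Im z|/\pi)$. The convergence is uniform on vertical strips, by Dini's theorem and because $\omega\to1$ at their ends. Taking the infimum over $\tilde E$ gives the claims about $\rho_{\rm pole}$. Also $\rho_{\rm gap}$ is at least the infimum of $\omega$ on the ray in (a), which tends to one.

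(c) If $u_1\ge2u_0$, then $\bar F=[u_0,\infty)$. The function $\frac2\pi\Re\arcsin\{(s+\kappa)/(u_0+\kappa)\}$ is bounded and harmonic in the slit half-plane. It equals zero on $\Re s=-\kappa$ and one on $\bar F$, so it is $\varpi_\kappa$. It is nondecreasing on the real axis, and $\inf\tilde F=\min(u_0,v_0)$. ∎
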